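# Two-Sample Testing versus Regression under an Arbitrary Marginal: Sharp Exponents for General Function Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Lee and Lei showed that a regression estimator with mean integrated square error $\delta_n$ gives a two-sample test with squared separation of order $\delta_n$. We determine how far any test can improve on this guarantee when the marginal distribution and the class probability are both unknown. The regression class may be any pointwise separable class of functions bounded away from zero and one. If its minimax regression rate is $n^{-b+o(1)}$ with $0<b<1$, then the possible minimax testing rates $n^{-a+o(1)}$ are exactly those with $b\le a\le\min\{1,4b/(2+b)\}$. Neither convexity nor symmetry is assumed. For convex classes there is the further constraint $a\le 3b/(2-b)$, and for symmetric convex classes $a\le\min\{2b/(1+b),3b/2\}$. The resulting upper limits are attained for every $b$. We also convert any test for this model, used as a black box, into a regression estimator at polynomial cost in samples and time.

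## 1 Introduction

Consider testing $H_0:P_0=P_1$ from labeled observations $(X_i,Y_i)$, where $X_i$ has law $P_y$ given $Y_i=y$. Write $m(x)=\mathbb P(Y=1\mid X=x)$ and $\pi_1=\mathbb P(Y=1)$. Kim, Lee and Lei (2019) measure the departure from $H_0$ by
$$\mathcal T=\int\{m(x)-\pi_1\}^2\,dP_X(x)$$
and estimate it by fitting a regression. Suppose the fit has mean integrated square error (MISE) $\delta_n$ over a class $\mathcal M$. Under a condition on the permutation critical value, their Theorem 3.3 gives power against $\mathcal T\ge C\delta_n$. They leave lower bounds for this global problem open.

Their theorem does not ask what $\mathcal M$ looks like. The goal of this work is a converse of the same generality. Given only the regression rate of a class, how fast can a two-sample test be?

We require estimators and tests to work for every marginal $P_X$, so $\pi_1$ is also unknown. We assume that $\mathcal M$ is pointwise separable and bounded away from zero and one. When the minimax MISE is $n^{-b+o(1)}$ with $0<b<1$, the largest possible testing exponent is as follows.

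| Assumption on $\mathcal M$ | Largest testing exponent $\bar a(b)$ |
|---|---|
| none | $\min\{1,\ 4b/(2+b)\}$ |
| convex | $\min\{1,\ 4b/(2+b),\ 3b/(2-b)\}$ |
| convex and symmetric | $\min\{2b/(1+b),\ 3b/2\}$ |

**Table 1.** Symmetric means closed under $m\mapsto1-m$.

Every entry is attained for every $b$. In the first row, every exponent between $b$ and $\bar a(b)$ is attained as well. The bounds follow from a finite-sample inequality, which turns any minimax lower bound for regression into one for two-sample testing.

### 1.1 Motivating Example

For smoothness classes with a regular design, the classical exponents satisfy $a=2b/(1+b)$. This is not a universal limit. For nondecreasing functions on the line we have $b=2/3$, so the classical relation predicts $a=4/5$. A scan over half-lines achieves $a=1$ (Example 4.1).

The reason is that a two-sample test only has to recognize constant functions. At resolution $\gamma$, a monotone function has about $1/\gamma$ free parameters. Regression must estimate all of them, but only a bounded number matter near any one constant level. We show that this factor $1/\gamma$ is, up to logarithms, the most that any class can save beyond the classical relation. In particular, no class that can be tested at the parametric rate has a smaller regression exponent than the monotone class.

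### 1.2 Related Work

Minimax testing rates are known for many particular classes; see Ingster (1987), Baraud (2002) and Arias-Castro et al. (2018). Gerber and Polyanskiy (2024) observed the relation $a=2b/(1+b)$ in several models. The closest general result is due to Jia and Polyanskiy (2025). They prove the corresponding inequality, up to a logarithm, for compact, convex, orthosymmetric sets in the Gaussian sequence model. Using the cones of Wei et al. (2019), they also show that it can fail without orthosymmetry. Our result removes all shape assumptions and uses the freedom of the marginal instead. The sharp exponent is then different.

Blais et al. (2021) and Bun et al. (2026) obtain VC-type lower bounds for other testing problems involving Boolean classes. Vadhan (2017) and Kothari and Livni (2018) convert refutation algorithms into learners. The former assumes noiseless labels. The latter needs power against every distribution correlated with the class, whereas our tests need power only when $m\in\mathcal M$.

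We borrow several tools.

- The counting argument is that of Alon et al. (1997). The cubes it produces are closely related to the gapped dimension of Jia et al. (2025).
- Aggregation over an empirical cover is standard; see Rakhlin et al. (2017).
- The heavy and light points in Proposition 3.3 come from discrete closeness testing (Batu et al., 2013; Chan et al., 2014; Diakonikolas and Kane, 2016). The statistic $U$ below is a variant of the one in Chan et al. (2014).
- Section 5 combines the hybrid argument used by Vadhan (2017) and Kothari and Livni (2018) with boosting over level sets (Kalai, 2004; Globus-Harris et al., 2023).

The main new steps are a prior that imitates a constant although the class need contain no nearly constant function, and the classes and tests that attain Table 1.

### 1.3 Overview of this paper

Section 2 defines the two minimax rates and introduces three tests. Section 3 gives the lower bounds, and Section 4 shows that their exponents are sharp. Section 5 treats computation. All proofs are in Appendix A.

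**Notation.** We fix $\alpha\in(0,1)$, $\beta\in(0,1-\alpha)$ and $\kappa\in(0,1/4]$, and put $\Delta=1-\alpha-\beta$. Positive constants $c,C,n_*,k_*$ depend only on these numbers, unless stated otherwise. In the examples they may also depend on the exponents that define the class. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(P)$, and $\Pi_V$ is the orthogonal projection onto $V$.

## 2 Framework

### 2.1 Metrics

Let $\mathcal X$ be a Borel subset of $\mathbb R^D$ and $\mathcal M$ a class of measurable functions $\mathcal X\to[\kappa,1-\kappa]$. We assume that every member of $\mathcal M$ is the pointwise limit of a sequence from a countable subclass $\mathcal M'$. This is used only for measurability.

Under $\mathbb P_{P,m}$ the observations are i.i.d., with $X\sim P$ and $Y\mid X\sim\mathrm{Bernoulli}(m(X))$. Then $\pi_1=\int m\,dP$ and $\mathcal T=\mathrm{Var}_P(m)$. The minimax MISE from $n$ observations is
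$$\delta_n=\inf_{\widehat m}\ \sup_{P,\ m\in\mathcal M}\ \mathbb E_{P,m}\|\widehat m-m\|^2,$$
where $P$ ranges over all distributions on $\mathcal X$, including discrete ones.

A test has level $\alpha$ if it rejects with probability at most $\alpha$ under $\mathbb P_{P,t}$, for every $P$ and every constant $t\in[\kappa,1-\kappa]$. The *minimum separation* $\rho_n$ is the infimum of those $\rho>0$ for which some level $\alpha$ test on $n$ observations has power at least $1-\beta$ whenever $m\in\mathcal M$ and $\mathcal T\ge\rho$.

### 2.2 Test Statistics

Given $2n$ observations, $n\ge2$, put $Z_i=Y_i-Y_{n+i}$ for $i\le n$. The pairs $(X_i,Z_i)$ are i.i.d., $|Z_i|\le1$, and $\mathbb E[Z_i\mid X_i]=g(X_i)$ with $g=m-\pi_1$. The null hypothesis becomes $g=0$. Let $N_x=\#\{i\le n:X_i=x\}$. We use three tests.

**(a) Projection test.** Let $V$ be a space of bounded functions of dimension at most $d$. Let $H$ be the least squares hat matrix of $V$ at $X_1,\dots,X_n$. Reject if $Z^\top HZ>d/\alpha$.

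**(b) Collision test.** Let $B$ be a set of at most $k$ points. Reject if
$$U=\sum_{x\in B:\,N_x\ge2}\frac1{N_x-1}\sum_{i\ne j:\,X_i=X_j=x}Z_iZ_j\ >\ 2\sqrt{\min(k,n)/\alpha}.$$

**(c) Two-value test.** Using the $X_i$ alone, form as many disjoint pairs $(i,j)$ with $X_i=X_j\in B$ as possible. Let $M$ be their number. Compute the average of $Z_iZ_j$ over the pairs, the average of $Z_i$ over their first members, and the average of $Z_i$ over all $X_i\in B$. Reject if $M\ge1$ and one of these exceeds $\sqrt{3/(\alpha M)}$ in absolute value.

**Proposition 2.1.** *Each test has level $\alpha$. Its power is at least $1-\beta$ under the corresponding condition:*

- *(a) $n\|\Pi_Vg\|^2\ge Cd$.*
- *(b) For some $\theta\in(0,1]$, the set $E=\{x\in B:P(\{x\})\ge\theta/n\}$ satisfies $n\theta\int_Eg^2dP\ge C\sqrt{\min(k,n)}$.*
- *(c) $k\ge n$, $g$ takes at most two values on $B$, and $n\int_Bg^2dP\ge C\sqrt k$.*

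Taking $V$ to be the span of $1$ and an independently fitted $\widehat m$ recovers the guarantee of Kim, Lee and Lei in our setting.

**Corollary 2.1.** *For all $n\ge2$, $\rho_{3n}\le C(\delta_n+1/n)$.*

### 2.3 Sampling Schemes

We state our results for i.i.d. sampling. A test for two separate samples of size $n$ can be run on the first $n$ observations of each label among $Cn$ i.i.d. observations, accepting if there are too few. The lower bounds therefore also apply, with different constants, to separate sampling from the same pairs $(P_0,P_1)$.

**Remark 2.1.** Kim, Lee and Lei treat $\pi_1$ as fixed. A converse for general classes must let it vary. On an infinite domain, take all functions with $m(x_0)=1/4$ and with values in $[0.6,0.7]$ elsewhere. If $\pi_1=1/2$, then $2/7\le P(\{x_0\})\le4/9$, so a bounded number of observations detects every alternative. Uniformly consistent regression is nevertheless impossible.

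## 3 Lower Bounds for Two-Sample Tests via Regression

### 3.1 The MISE and the Minimum Separation

**Theorem 3.1.** *Let $\mathcal M$ be as in Section 2.1 and put $r_n=\rho_n+1/n$. For all $n,N\ge2$,*
$$\delta_N\le C\left\{r_n+\frac{d_n\log^2(nN)}N\right\},$$
*where one may take*

- *$d_n=n^2r_n^{3/2}$ in general;*
- *$d_n=\min\{n^2r_n^{3/2},\ n^{3/2}r_n^{1/2}\}$ if $\mathcal M$ is convex;*
- *$d_n=\min\{n^2r_n^2,\ n^{3/2}r_n\}$ if $\mathcal M$ is convex and symmetric.*

The constant does not depend on $\mathcal M$ or $D$. By Corollary 2.1, any separation $r\ge1/n$ that some test achieves with $n$ observations is achieved, up to a constant, by a regression test with $O(n^2\sqrt r\log^2n)$ observations. Also, $\rho_n\to0$ if and only if $\delta_n\to0$.

**Corollary 3.1.** *Suppose $\delta_n=n^{-b+o(1)}$ with $0<b<1$, and let $\bar a(b)$ be the entry of Table 1 that applies to $\mathcal M$. Then*
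$$n^{-\bar a(b)-o(1)}\le\rho_n\le n^{-b+o(1)}.$$

### 3.2 Cubes and Their Alignment

The proof links the two problems through the following structure. The sample size $n$ of the test is fixed in this subsection.

**Definition 3.1.** A *$(d,\gamma)$-cube* of $\mathcal M$ consists of distinct points $x_1,\dots,x_d$ and intervals $[y_i^-,y_i^+]\subseteq[\kappa,1-\kappa]$ of length at least $\gamma$, with the following property. For every $\mu\in\prod_i\{y_i^-,y_i^+\}$, some $m\in\mathcal M$ satisfies $\max_i|m(x_i)-\mu_i|\le n^{-2}$. The cube is *aligned* if the middle thirds of its intervals have a common point.

Ordinary fat-shattering would only place $m(x_i)$ above or below a threshold, and the uncontrolled excess could reveal the alternative. Prescribing the values almost exactly costs only logarithms.

**Proposition 3.1.** *If $\mathcal M$ has no $(d+1,\gamma)$-cube, then for all $N\ge2$,*
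$$\delta_N\le(\gamma+n^{-2})^2+C(d+1)\log^2(nN)/N.$$

Every $(d,\gamma)$-cube has an aligned subcube of dimension at least $d\gamma/3$. This is the factor seen in Section 1.1. The next two results show that aligned cubes are hard to test.

**Proposition 3.2.** *Let $n\ge n_*$ and $k_*\le k\le(n\gamma^2)^2$. If $\mathcal M$ has an aligned $(k+1,\gamma)$-cube, then $\rho_n\ge c\sqrt k/n$.*

The intervals may be much longer than $\gamma$, and without convexity we cannot shrink them. We instead bias the prior at each point and choose the marginal and the null value together.

Convexity allows some points to take the null value exactly. Repeated observations at those points then add noise without adding signal.

**Proposition 3.3.** *Let $n\ge n_*$ and $4n\le k\le n^{3/2}\gamma^2$. If $\mathcal M$ is convex and has an aligned $(k,\gamma)$-cube, then $\rho_n\ge ck/n^{3/2}$.*

## 4 Sharpness of the Exponents

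### 4.1 Examples

**Example 4.1 (Monotone functions).** For nondecreasing functions $\mathbb R\to[\kappa,1-\kappa]$, we have $\delta_n=n^{-2/3+o(1)}$ and $\rho_n=n^{-1+o(1)}$.

One family of classes covers all the other cases.

**Example 4.2 (Staircase classes).** Fix $p\ge0$ and $0\le q\le1$. Let $\mathcal X$ be the disjoint union of finite sets $\mathcal X_1,\mathcal X_2,\dots$, where $\mathcal X_j$ consists of $\lceil2^{jq}\rceil$ blocks of $k_j=\lceil2^{jp}\rceil$ points each. Put $\gamma_j=2^{-j}/8$, and let $u=1/2+2(l-1)\gamma_j$ on the $l$th block of $\mathcal X_j$. Define
$$\mathcal S_{p,q}=\{m:|m-u|=\gamma_j/2\text{ on }\mathcal X_j\text{ for all }j\},$$
$$\overline{\mathcal S}_{p,q}=\{m:|m-u|\le\gamma_j/2\text{ on }\mathcal X_j\text{ for all }j\}.$$
All values lie in $[1/4,3/4]$. The second class is convex, and it is symmetric when $q=0$.

**Proposition 4.1.** *Both classes have $\delta_n=n^{-2/(2+p+q)+o(1)}$. Moreover,*
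$$\rho_n(\mathcal S_{p,q})\le n^{-4/(4+p)+o(1)},\qquad\rho_n(\overline{\mathcal S}_{p,q})\le n^{-\min\{4/(4+p),\,3/(2+p)\}+o(1)}.$$

The number of blocks affects the regression exponent but not these testing exponents.

### 4.2 The Range of Minimax Exponents

Say that $\mathcal M$ *has exponents $(b,a)$* if $\delta_n=n^{-b+o(1)}$ and $\rho_n=n^{-a+o(1)}$.

**Theorem 4.1.** *Let $0<b<1$, and consider classes as in Section 2.1.*

1. *A class with exponents $(b,a)$ exists if and only if $b\le a\le\min\{1,4b/(2+b)\}$.*
2. *Among convex classes with exponents $(b,a)$, the maximum of $a$ is $\min\{1,4b/(2+b),3b/(2-b)\}$.*
3. *Among symmetric convex classes with exponents $(b,a)$, the maximum of $a$ is $\min\{2b/(1+b),3b/2\}$.*

Thus convexity lowers the largest testing exponent exactly when $b<2/7$. For symmetric convex classes, the classical value $2b/(1+b)$ is unattainable exactly when $b<1/3$.

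## 5 Regression via Two-Sample Tests

The estimator behind Theorem 3.1 may be expensive to compute. This leaves the possibility of a class with an efficient test but no efficient regression method. The following procedure rules that out.

> **Algorithm 1: Regression from a black-box test**
>
> **Require:** a test $\phi$ with values in $\{0,1\}$ for sample size $n$.
>
> Set $\lambda=\Delta^2/(2n^2)$, $T=\lceil\lambda^{-1}\log n\rceil$ and $\widehat m_0\equiv1/2$. For $t=0,\dots,T-1$:
>
> (1) Draw $16n^5$ new observations. For each level set $B$ of $\widehat m_t$ that receives fewer than $2n$ of them, put $h_B=0$.
>
> (2) For each other level set $B$, let $(X_i,Y_i)_{i\le2n}$ be its first $2n$ observations. Draw $j$ uniformly from $\{1,\dots,n\}$, and draw and fix the internal randomness of $\phi$. Let $\mathcal D(x,y)$ be the data set whose $i$th entry is $(X_i,Y_i)$ for $i<j$, $(x,y)$ for $i=j$, and $(X_i,Y_{n+i})$ for $i>j$. Put $h_B(x)=\phi(\mathcal D(x,1))-\phi(\mathcal D(x,0))$.
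>
> (3) Split each $B$ according to the value of $h_B$. Draw another $16n^5$ observations and average the labels in each piece, using $1/2$ for an empty piece.
>
> (4) Round each average to the nearest of the values $(2i-1)/(2n^2)$, $1\le i\le n^2$. This defines $\widehat m_{t+1}$.

**Theorem 5.1.** *Let $n\ge2$. Suppose $\phi$ has level $\alpha$, and has power at least $1-\beta$ for all $P$ and $m\in\mathcal M$ with $\mathcal T\ge\rho$. Then Algorithm 1 uses at most $Cn^7\log n$ observations, and*
$$\sup_{P,\ m\in\mathcal M}\mathbb E\|\widehat m_T-m\|^2\le\rho+\frac4{\Delta^2n}.$$
*Training and evaluation take a number of calls to $\phi$, and of other operations, that is polynomial in $n$.*

The algorithm needs no description of $\mathcal M$. We have not optimized the exponent $7$.

## 6 Conclusions

When the marginal and the class probability are unknown, the regression exponent of a class confines its testing exponent to an explicit interval, and the whole interval occurs. The rate of Kim, Lee and Lei is therefore optimal for some classes, and for no class can its exponent be doubled.

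Our results do not identify the testing rate of each individual class; Theorem 4.1 shows that the regression rate cannot do so. For convex classes we have found only the upper end of the range. It also remains open whether the logarithms in Theorem 3.1 are needed, and whether an efficient reduction can match its sample size.

## A Proofs

### A.1 Proof of Proposition 2.1 and Corollary 2.1

We use the Efron–Stein inequality in the form $\mathrm{Var}(A)\le\mathbb E\sum_i(A-A_{-i})^2$, where $A_{-i}$ is computed without observation $i$.

**(a)** Under the null, $\mathbb E[Z^\top HZ\mid X]\le\mathrm{tr}\,H\le d$, and Markov's inequality gives the level. Under the alternative, put $s=\|\Pi_Vg\|$ and $f=\Pi_Vg/s\in V$. Then
$$Z^\top HZ\ge\frac{\{\sum_if(X_i)Z_i\}^2}{\sum_if(X_i)^2}.$$
The sum in the numerator has mean $ns$ and variance at most $n$. The denominator has mean $n$. Hence $Z^\top HZ\ge\beta ns^2/8$ with probability at least $1-4/(ns^2)-\beta/2$, which suffices for large $C$.

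**(b)** Let
$$A=\mathbb E[U\mid X]=\sum_{x\in B}N_xI(N_x\ge2)g(x)^2.$$
Expanding each $Z_i$ around $g(x)$ shows that the term of $U$ at $x$ has conditional variance at most $4N_xg(x)^2+2N_x/(N_x-1)$. Thus $\mathrm{Var}(U\mid X)\le4A+4\min(k,n)$.

Deleting observation $i$ changes $A$ only if $X_i\in B$ and $N_{X_i}\ge2$, and then by at most $2g(X_i)^2$. Since $|g|\le1$, we get $\mathrm{Var}(A)\le4\mathbb EA$. Therefore
$$\mathrm{Var}(U)\le8\,\mathbb EU+4\min(k,n).$$
With $p_x=P(\{x\})$,
$$\mathbb EU=n\sum_{x\in B}p_x\{1-(1-p_x)^{n-1}\}g(x)^2\ge\frac{n\theta}4\int_Eg^2dP,$$
and $\mathbb EU=0$ under the null. Chebyshev's inequality gives both claims.

**(c)** Under the null, given the $X_i$, each average has mean zero and variance at most $1/M$. This gives the level.

For the power, let $Q=P(\cdot\mid B)$ and $\sigma=\int g^2dQ$, and let $\nu$ be the number of observations in $B$. Each high-probability statement below fails with probability tending to zero as $C\to\infty$.

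We have $nP(B)\ge nP(B)\sigma\ge C\sqrt k$. So with high probability $\nu\ge\nu\sigma\ge C\sqrt k/2$. Condition on such a $\nu$, and note that $\nu\le k$.

Let $R$ be $\nu$ minus the number of distinct points observed in $B$. By concavity, the expected number of distinct points is at most $k\{1-(1-1/k)^\nu\}$. Hence
$$\mathbb ER\ge\binom\nu2k^{-1}-\binom\nu3k^{-2}\ge\frac{\nu(\nu-1)}{3k}.$$
The Efron–Stein inequality gives $\mathrm{Var}(R)\le2\mathbb ER$. Since $M\ge R/2$, with high probability $M\ge c\nu^2/k$, and so $\sigma\sqrt M\ge cC$.

On $B$ we can write $g^2=c_0+c_1g$ with $|c_1|\le2$, because $g$ takes at most two values. If $Q'$ is the empirical distribution of the locations of the pairs, then
$$\sigma=\int g^2dQ'+c_1\Big(\int g\,dQ-\int g\,dQ'\Big).$$
One of these three integrals is at least $\sigma/5$ in absolute value. The corresponding average estimates it with conditional mean square error at most $1/M$, or at most $1/\nu\le1/M$ in the case of $\int g\,dQ$. The test therefore rejects with high probability.

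**The corollary.** Use $n$ observations to fit a $[0,1]$-valued $\widehat m$ with MISE at most $\delta_n+1/n$. Apply (a), with $\beta/2$ in place of $\beta$ and $V=\mathrm{span}\{1,\widehat m\}$, to the other $2n$. Since $\|\Pi_Vg\|\ge\|g\|-\|\widehat m-m\|$, Markov's inequality completes the proof. ∎

### A.2 Proof of Proposition 3.1

**Lemma A.1.** *Suppose that for each $z\in\mathcal X^{N+1}$ one can measurably choose $F_z\subseteq[0,1]^{N+1}$, with $\log|F_z|\le L$, such that every vector $(m(z_i))_i$ with $m\in\mathcal M$ is within $\epsilon$ of $F_z$ in the maximum norm. Then $\delta_N\le\epsilon^2+2L/(N+1)$.*

*Proof.* Take $N+1$ i.i.d. observations with covariates $z$. Predict their labels in order, using exponential weights over $F_z$ with learning rate $1/2$. Squared loss on $[0,1]$ is $1/2$-exp-concave. So the predictions satisfy
$$\sum_i(\widehat y_i-Y_i)^2\le\sum_i(f_i-Y_i)^2+2L\qquad\text{for all }f\in F_z$$
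(Cesa-Bianchi and Lugosi, 2006, Section 3.3). Choose $f$ within $\epsilon$ of $m$ and take expectations given $z$. The label variances cancel, leaving
$$\sum_i\mathbb E\{\widehat y_i-m(z_i)\}^2\le(N+1)\epsilon^2+2L.$$
To estimate $m(x)$ from $N$ observations, insert $x$ at a uniformly random position and output the prediction there. This uses only earlier labels. Its MISE is the average of the $N+1$ terms above. ∎

Choose a grid $G\subseteq[\kappa,1-\kappa]$ of at most $n^2+1$ points that approximates this interval within $n^{-2}/2$. Given $z$, round the vectors $(m(z_i))_i$, $m\in\mathcal M'$, to $G$. Let $F_z$ be a maximal $\gamma$-separated subset of the rounded vectors in the maximum norm, chosen by a fixed rule. It approximates all of $\mathcal M$ within $\gamma+n^{-2}$. It remains to bound its size.

Call $(i,y^-,y^+)$ a *triple* if $y^\pm\in G$ and $y^+-y^-\ge\gamma$. There are at most $K=(N+1)|G|^2$ triples. A set $F$ *realizes* a collection of triples with distinct indices if every choice of one endpoint from each triple occurs in some vector of $F$.

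We claim that a $\gamma$-separated set $F$ with $|F|\ge(3K)^s$ realizes at least $2^s$ collections. For $s=0$, use the empty collection. For $s\ge1$, form at least $|F|/3$ disjoint pairs of vectors. Each pair is separated by some triple, so one triple $(i,y^-,y^+)$ serves at least $(3K)^{s-1}$ pairs.

By induction, each of the sets $F^\pm=\{f\in F:f_i=y^\pm\}$ realizes at least $2^{s-1}$ collections, and none of these uses the index $i$. The set $F$ realizes all of them. If a collection is realized by both $F^-$ and $F^+$, then $F$ also realizes its extension by $(i,y^-,y^+)$. This proves the claim.

A collection realized by $F_z$ is a cube of $\mathcal M$. Its points are distinct, since repeated points have equal coordinates in every vector. It therefore has at most $d$ triples, and there are at most $(K+1)^d$ such collections. Thus
$$\log|F_z|\le\{d\log_2(K+1)+1\}\log(3K),$$
and Lemma A.1 applies. ∎

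### A.3 Proof of Proposition 3.2

We first record how a prior gives a lower bound.

**Lemma A.2.** *Let $n\ge4/\Delta$, $s\ge n^{-4}$ and $t\in[\kappa,1-\kappa]$. Let $(P,\mu)$ be a random pair taking finitely many values, where $P$ has finite support and $\mu$ is a $[0,1]$-valued function within $n^{-2}$ of a member of $\mathcal M$ on that support. Suppose that*

1. *the mixtures of $\mathbb P_{P,\mu}$ and of $\mathbb P_{P,t}$ are within $\Delta/4$ in total variation;*
2. *$\mathrm{Var}_P(\mu)\ge4s$ with probability at least $1-\Delta/4$.*

*Then $\rho_n\ge s$.*

*Proof.* Replacing $\mu$ by the nearby $m\in\mathcal M$ changes the law of the sample by at most $1/n\le\Delta/4$ in total variation. It changes the standard deviation by at most $n^{-2}\le\sqrt s$. A test with power $1-\beta$ at separation $s$ would therefore reject the null mixture with probability at least $1-\beta-3\Delta/4>\alpha$. ∎

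**The prior.** Index the cube by $0,\dots,k$ so that $t_0=y_0^-$ is the largest lower endpoint. Let $t_1$ lie in all the middle thirds, and put $\ell_i=y_i^+-y_i^-$. Fix a small constant $\eta\le\kappa/2$. For $t\in[t_0,t_1]$ and $1\le i\le k$, define
$$q_i=\frac{t-y_i^-}{\ell_i}\in[0,2/3],\qquad w_i=\max\{q_i,k^{-1/2}\},\qquad p_i=\frac{\eta}{n\sqrt k\,w_i\ell_i^2}.$$
At $t=t_1$ we have $w_i\ge1/3$, so $\sum_ip_i\le3\eta\sqrt k/(n\gamma^2)\le1$.

If $\sum_ip_i\le1$ at $t_0$, choose $t=t_0$. Otherwise, by continuity, choose $t$ with $\sum_ip_i=1$. Let $P$ give mass $p_i$ to $x_i$ and the remaining mass $p_0$ to $x_0$.

Draw independent $\xi_i\sim\mathrm{Bernoulli}(w_i)$, and put $\mu_i=y_i^-+\xi_i\ell_i$ and $\mu_0=t_0$. Write $g_i=\mu_i-t$. Either $p_0=0$ or $g_0=0$, so index $0$ drops out of every sum below. For $i\ge1$ we have $g_i=(\xi_i-q_i)\ell_i$, and
$$|g_i|\le\ell_i,\qquad(\mathbb Eg_i)^2\le\ell_i^2/k,\qquad\mathbb Eg_i^2\le2w_i\ell_i^2,\qquad np_i\ell_i^2\le\eta.\tag{1}$$

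**Indistinguishability.** Let $v=t(1-t)\ge\kappa/2$, and let $g'$ be an independent copy of $g$. The chi-square divergence of the mixture from $\mathbb P_{P,t}$ satisfies
$$1+\chi^2=\mathbb E\Big(1+\sum_i\frac{p_ig_ig_i'}v\Big)^n\le\prod_i\mathbb E\exp\Big(\frac{np_ig_ig_i'}v\Big).$$
By (1), each exponent is at most one in absolute value. Since $e^x\le1+x+x^2$ for $|x|\le1$, the $i$th factor is at most
$$1+\frac{np_i(\mathbb Eg_i)^2}v+\Big(\frac{np_i\mathbb Eg_i^2}v\Big)^2\le1+\frac\eta{vk}+\frac{4\eta^2}{v^2k}.$$
Thus $\chi^2\le e^{5\eta/v}-1$, and the first condition of Lemma A.2 holds for small $\eta$.

**Separation.** When $\xi_i=1$ we have $g_i\ge\ell_i/3$, so
$$\sum_ip_ig_i^2\ge\frac\eta{9n\sqrt k}\sum_i\frac{\xi_i}{w_i}.$$
The last sum has mean $k$ and variance at most $k^{3/2}$. Hence $\sum_ip_ig_i^2\ge\eta\sqrt k/(18n)$ with probability at least $1-4/\sqrt k$. By Jensen's inequality and (1),
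$$\mathbb E\Big(\sum_ip_ig_i\Big)^2\le\sum_ip_i(\mathbb Eg_i)^2+\sum_ip_i^2w_i\ell_i^2\le\frac{2\eta}n.$$
Markov's inequality now gives $\mathrm{Var}_P(\mu)\ge\eta\sqrt k/(36n)$ with probability at least $1-76/\sqrt k$. For large $k_*$ and $n_*$, Lemma A.2 applies with $s=\eta\sqrt k/(144n)$. ∎

### A.4 Proof of Proposition 3.3

**The prior.** Let $t$ lie in all the middle thirds. Put $\tau^2=\eta k/n^{3/2}$ with a small constant $\eta\le1/9$, so that $\tau\le\gamma/3$. Every vector in $\{t-\tau,t,t+\tau\}^k$ is a convex combination of vertices of the cube. By convexity, it is within $n^{-2}$ of a member of $\mathcal M$.

Put $\lambda=2n/k\le1/2$. Independently, declare each point *heavy* with probability $\lambda$ and *light* otherwise. A heavy point has weight $1$ and $\mu_i=t$. A light point has weight $\lambda$ and $\mu_i=t\pm\tau$ with a fair sign. Let $P$ be proportional to the weights. Their total $W$ is at least $2n$.

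**Separation.** With probability at least $1-2/n$ there are at most $3n$ heavy points. In that case $W\le5n$ and the light points have total weight at least $n/2$, so $\int(\mu-t)^2dP\ge\tau^2/10$. Also,
$$\mathbb E\Big\{\int(\mu-t)\,dP\Big\}^2\le\tau^2/k.$$
Thus $\mathrm{Var}_P(\mu)\ge\tau^2/20$ with probability at least $1-2/n-20/k$.

**Indistinguishability.** First draw a sample of size $\mathrm{Poisson}(W)$. Under either mixture, the data at different points are then independent. The count $S$ at a point has the same law under both. Put $\omega_s=\mathbb P(\text{light}\mid S=s)$. Then
$$\mathbb P(S=s)\,\omega_s\le\frac{\lambda^s}{s!},\qquad\mathbb P(S=s)\ge\frac{\lambda}{e\,s!},\qquad\text{and hence}\quad\omega_s\le e\lambda^{s-1}.$$
Let $\zeta=\tau^2/\{t(1-t)\}\le1$. Given $S=s$, the chi-square divergence between the two laws of the labels is
$$\omega_s^2\left\{\frac{(1+\zeta)^s+(1-\zeta)^s}2-1\right\}.$$
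This vanishes for $s\le1$ and is at most $\omega_s^22^s\zeta^2$ otherwise. The divergence at one point is therefore at most
$$\sum_{s\ge2}\frac{e\lambda^{2s-1}2^s\zeta^2}{s!}\le e^3\lambda^3\zeta^2.$$
For all $k$ points together, $1+\chi^2\le\exp(e^3k\lambda^3\zeta^2)\le\exp(C\eta^2)$.

The Poisson sample has fewer than $n$ observations with probability at most $2/n$. Keeping the first $n$ observations therefore adds at most $4/n$ to the total variation bound. For small $\eta$ and large $n_*$, Lemma A.2 gives $\rho_n\ge\tau^2/80$. ∎

### A.5 Proof of Theorem 3.1 and Corollary 3.1

If $n<n_*$, the theorem follows from $\delta_N\le1$. Otherwise put $\gamma^2=Kr_n$ for a large constant $K$.

Take $k=\lfloor(n\gamma^2)^2\rfloor\ge k_*$. By Proposition 3.2, an aligned $(k+1,\gamma)$-cube would give $\rho_n\ge cKr_n/2>\rho_n$. So aligned cubes with gap $\gamma$ have dimension at most $K^2n^2r_n^2$.

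Suppose $\mathcal M$ is convex and $r_n\ge n^{-1/2}$. Applying Proposition 3.3 in the same way, with $k=\lfloor n^{3/2}\gamma^2\rfloor\ge4n$, bounds the dimension by $Kn^{3/2}r_n$. If $r_n<n^{-1/2}$, then $n^2r_n^2\le n^{3/2}r_n$ already. For convex classes the dimension is therefore at most $C\min\{n^2r_n^2,n^{3/2}r_n\}$.

Now take any $(d,\gamma)$-cube. Its middle thirds lie in $[0,1]$ and have total length at least $d\gamma/3$. Some point belongs to at least $d\gamma/3$ of them, and these form an aligned cube. Dividing the preceding bounds by $\gamma/3$ gives $d\le Cd_n$ in the first two cases.

In the symmetric convex case, let $m$ and $m'$ approximate opposite vertices. The functions $(m+1-m')/2\in\mathcal M$ realize a cube with endpoints $1/2\pm(y_i^+-y_i^-)/2$. This is an aligned $(d,\gamma)$-cube, so again $d\le Cd_n$.

In every case $d_n\ge1$, and Proposition 3.1 proves the theorem.

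**The corollary.** The upper bound is Corollary 2.1. For the lower bound, take $N=\lceil d_n/r_n\rceil$, which lies between $cn$ and $Cn^2$. The theorem gives
$$r_n\ge(d_n/r_n)^{-b}\,n^{-o(1)}.$$
Substituting $n^2r_n^{1/2}$, $n^{3/2}r_n^{-1/2}$, $n^2r_n$ and $n^{3/2}$ for $d_n/r_n$ yields the exponents $4b/(2+b)$, $3b/(2-b)$, $2b/(1+b)$ and $3b/2$, respectively.

Finally, since $b<1$, some $m\in\mathcal M$ has $m(x)\ne m(x')$ for two points $x,x'$. Give $x'$ mass $\Delta/(2n)$ and $x$ the rest. The sample is within $\Delta/2$ in total variation of the null with $t=m(x)$. Hence $\rho_n\ge c'/n$, with $c'$ depending on the class. This gives the exponent $1$ and shows that $r_n$ and $\rho_n$ have the same order. ∎

### A.6 Proof of Example 4.1

On any $n+1$ points, monotone functions have a $\gamma$-cover in the maximum norm of logarithmic size $C\gamma^{-1}\log n$. Lemma A.1 gives $\delta_n\le n^{-2/3+o(1)}$. The matching lower bound is the classical application of Assouad's lemma to a staircase with about $n^{1/3}$ steps. The bound $\rho_n\ge c/n$ was shown in A.5.

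For a half-line $E$, let $N_E=\#\{i\le n:X_i\in E\}$. Reject if
$$\Big|\sum_{X_i\in E}Z_i\Big|>\sqrt{2N_E\log(4n/\alpha)}$$
for some $E$. Half-lines pick out at most $2n$ nonempty subsets of the sample, so Hoeffding's inequality gives level $\alpha$.

If $n\mathcal T\ge C\log^2n$, then $\sum_ig(X_i)^2\ge n\mathcal T/2$ with high probability. Split the values $|g(X_i)|>n^{-1/2}$ by sign and into dyadic ranges. This gives $s>0$ and a half-line $E=\{g>s\}$ or $E=\{g<-s\}$ with $s^2N_E\ge cn\mathcal T/\log n$. The sum over $E$ has conditional mean at least $sN_E$ in absolute value and conditional variance at most $N_E$. The test therefore has the required power. ∎

### A.7 Proof of Proposition 4.1

**Regression.** Both classes have a $\gamma_J$-cover in the supremum norm of logarithmic size $CJ^22^{J(p+q)}$. To obtain it, discretize the values on $\mathcal X_1,\dots,\mathcal X_J$ and use $u$ elsewhere. Let $J$ be the smallest integer with $2^{J(2+p+q)}\ge n$. Lemma A.1 gives the upper bound.

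For the lower bound, take $P$ uniform on $\mathcal X_J$. Switching between the two values at one point costs Kullback–Leibler divergence at most $Cn\gamma_J^2/|\mathcal X_J|\le C$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives $\delta_n\ge c\gamma_J^2$.

**Reduction to one block per level.** Now let $J$ be any positive integer. Let $V$ be spanned by $1$ and $u$, restricted to each of $\mathcal X_1,\dots,\mathcal X_J$ and to the remainder $\mathcal X_{>J}$. Then $\dim V\le2J+2$. On the remainder, $g$ is within $\gamma_J$ of $u-\pi_1$, so
$$\int_{\mathcal X_{>J}}g^2dP\le\|\Pi_Vg\|^2+\gamma_J^2.$$

For $j\le J$ with $P(\mathcal X_j)>0$, let $\bar g_j$ and $\bar u_j$ be the conditional means of $g$ and $u$ on $\mathcal X_j$. Define $\bar g=\bar g_j$ and $f=u-\bar u_j$ on these sets, and zero elsewhere. Both functions belong to $V$, and $\|\bar g\|\le\|\Pi_Vg\|$.

On $\mathcal X_j$, distinct values of $u$ differ by at least $2\gamma_j$, while $m-u$ varies by at most $\gamma_j$. Therefore
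$$\{g(x)-g(x')\}\{u(x)-u(x')\}\ge\tfrac12\{u(x)-u(x')\}^2\qquad\text{for }x,x'\in\mathcal X_j.$$
Integrating within each level and summing gives $\langle g,f\rangle\ge\|f\|^2/2$. Hence $\|f\|\le2\|\Pi_Vg\|$.

Let $B_j$ be the block whose value of $u$ is nearest to $\bar u_j$. We have $|f|\ge\gamma_j$ on $\mathcal X_j\setminus B_j$, and $|g-\bar g-f|\le\gamma_j$ on $\mathcal X_j$. Thus
$$|g|\le|\bar g|+2|f|+\gamma_jI_{B_j}\qquad\text{on }\mathcal X_j.$$
For any subsets $E_j\subseteq B_j$, it follows that
$$\mathcal T\le\sum_{j\le J}\int_{E_j}g^2dP+C\Big\{\|\Pi_Vg\|^2+\gamma_J^2+\sum_{j\le J}\gamma_j^2P(B_j\setminus E_j)\Big\}.\tag{2}$$

**The combined test.** We take $J=O(\log n)$ as specified below. Apply test (a) to $V$. Apply test (b) or (c), with $k=k_J$, to every block of the first $J$ levels. There are polynomially many tests in all.

Run each with error probabilities $1/4$ on $C\log n$ independent batches of size $2n$, and take its majority vote. Reject if any majority rejects. By Hoeffding's inequality and a union bound, this test has level $\alpha$. It has power $1-\beta$ whenever one of the conditions in Proposition 2.1 holds. The sample size $Cn\log n$ does not affect the exponents. It remains to bound $\mathcal T$ when none of the conditions holds.

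**The convex class.** Use test (b), and let $E_j$ consist of the points of $B_j$ with mass at least $\theta/n$. Then $P(B_j\setminus E_j)\le\theta k_j/n$, and (2) gives
$$\mathcal T\le C\Big\{\frac{J\sqrt{\min(k_J,n)}}{\theta n}+4^{-J}+\frac\theta n\sum_{j\le J}2^{j(p-2)}\Big\}.$$

If $p\le4$, take $\theta=1$ and the smallest $J$ with $2^{J(2+p/2)}\ge n$. Since $p-2\le p/2$, the bound is at most $Cn^{-4/(4+p)}\log n$.

If $p>4$, take the smallest $J$ with $2^{J(2+p)}\ge n^{3/2}$, and put $\theta=n2^{-Jp}\le1$. The bound is then at most $CJ4^{-J}\le Cn^{-3/(2+p)}\log n$.

**The class $\mathcal S_{p,q}$.** It is contained in the convex class, which settles the case $p\le4$. For $p>4$, take the smallest $J$ with $2^{J(2+p/2)}\ge n$. Then $k_J\ge n$, and $g$ takes at most two values on each block. Using test (c) and $E_j=B_j$ in (2) gives
$$\mathcal T\le C\big(J\sqrt{k_J}/n+4^{-J}\big)\le Cn^{-4/(4+p)}\log n.\qquad∎$$

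### A.8 Proof of Theorem 4.1

All the restrictions on $a$ follow from Corollary 3.1. We turn to attainment.

**The upper limits.** Choose $(p,q)=(2/b-3,1)$ if $b\le2/3$, and $(p,q)=(0,2/b-2)$ otherwise. By Proposition 4.1, the classes $\mathcal S_{p,q}$ and $\overline{\mathcal S}_{p,q}$ have regression exponent $b$. Their testing bounds are the first and second entries of Table 1, respectively. The class $\overline{\mathcal S}_{2/b-2,\,0}$ gives the third entry in the same way. Corollary 3.1 supplies the matching lower bounds on $\rho_n$.

**The rest of the interval.** Let $b\le a<\min\{1,4b/(2+b)\}$, and put $s_j=\lceil2^{j(2/a-2)}\rceil$. Enumerate the domain of $\mathcal S_{p,q}$. Let $\mathcal W$ consist of all functions $1/2+\gamma_j\psi$, $j\ge1$, where $\psi$ is a nonconstant Walsh function on the first $2^{s_j}$ points and is zero elsewhere.

Let $J$ be the smallest integer with $2^{2J/a}\ge n$. The class $\mathcal W$ has a $\gamma_J$-cover in the supremum norm of logarithmic size $Cs_J$. Lemma A.1 and Corollary 2.1 show that both of its rates are $O(n^{-a})$.

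Conversely, take $P$ uniform on the first $2^{s_J}$ points, and draw $\psi$ uniformly at level $J$. These alternatives have $\mathcal T=\gamma_J^2\ge cn^{-a}$. By orthogonality, the divergence from the null with $t=1/2$ satisfies
$$\chi^2\le\frac{e^{4n\gamma_J^2}}{2^{s_J}-1}\le\frac{e^{s_J/16}}{2^{s_J}-1}\longrightarrow0.$$
So $\rho_n(\mathcal W)\ge cn^{-a}$ for large $n$.

Finally, let $\mathcal M=\mathcal S_{p,q}\cup\mathcal W$. Taking the union of the two covers gives $\delta_n\le n^{-b+o(1)}$. Combining the two tests at level $\alpha/2$ gives $\rho_n\le n^{-a+o(1)}$. The matching lower bounds come from the two subclasses. ∎

### A.9 Proof of Theorem 5.1

Condition on $\widehat m_t$, which has at most $n^2$ level sets. Put
$$V_t=\sum_BP(B)\,\mathrm{Var}(m\mid B)\le\|\widehat m_t-m\|^2.$$
Call $B$ *active* if $P(B)\ge n^{-3}$ and $\mathrm{Var}(m\mid B)\ge\rho$. The active sets have total mass at least $V_t-\rho-1/n$. By Chebyshev's inequality, each of them receives at least $2n$ observations in step (1) with probability at least $1/2$.

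Fix an active $B$ and condition on this event. Its observations are i.i.d. with marginal $P(\cdot\mid B)$ and the same regression function $m\in\mathcal M$. Let $A_j$ be the rejection probability of $\phi$ when the first $j$ labels are genuine and the others come from independent observations in $B$. Then $A_0\le\alpha$ and $A_n\ge1-\beta$.

The experiments defining $A_j$ and $A_{j-1}$ differ only in the conditional mean of label $j$. It is $m(X_j)$ in the first and $\mathbb E[m\mid B]$ in the second. Thus
$$A_j-A_{j-1}=\mathbb E\big[\mathrm{Cov}(m,h_B\mid B)\,\big|\,j\big].$$
Averaging over $j$ gives $\mathbb E\,\mathrm{Cov}(m,h_B\mid B)\ge\Delta/n$.

Since $|h_B|\le1$, splitting $B$ according to $h_B$ lowers its conditional variance by at least $\mathrm{Cov}(m,h_B\mid B)^2$. By Jensen's inequality, the expected decrease is at least $\Delta^2/n^2$. The expected variance within the refined partition is therefore at most
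$$V_t-\lambda(V_t-\rho-1/n).$$

The refined partition has at most $3n^2$ pieces. In a piece of mass $w$ that receives $S$ observations in step (3), the label average has mean square error at most $\mathbb E(S+1)^{-1}\le1/(16n^5w)$. Rounding moves it by at most $1/(2n^2)$. By the Pythagorean identity, steps (3) and (4) add at most $n^{-3}$ to the MISE.

Writing $R_t=\mathbb E\|\widehat m_t-m\|^2$, we obtain
$$R_{t+1}\le(1-\lambda)R_t+\lambda(\rho+1/n)+n^{-3}.$$
Hence
$$R_T\le e^{-\lambda T}+\rho+\frac1n+\frac2{\Delta^2n}\le\rho+\frac4{\Delta^2n}.$$

The algorithm uses $32n^5T$ observations. Evaluating $\widehat m_t$ at one point takes at most $2t$ calls to $\phi$, so the total cost is polynomial in $n$. ∎
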